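# How Many Slots Does Second-best Beam-Alignment Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter-wave link must find one good beam pair among $n$ within a fixed number of pilot slots. Hussain and Michelusi proposed scanning the pair with the second-highest posterior probability, and observed in simulation that this beats the greedy *first-best* choice. In this paper, the size and sign of the gain are determined for large $n$ and general feedback distributions. Let $f_1$ and $f_0$ be the feedback laws with and without alignment, and let $D_0=D(f_0\|f_1)$ and $D_1=D(f_1\|f_0)$. For almost every target alignment probability, first-best needs $\beta n+O(1)$ slots, with $\beta$ explicit, whereas second-best needs
$$\beta n-(1/D_0-1/D_1)\ln n+O(1).$$
A converse shows that the better of the two has the optimal logarithmic term among all adaptive policies. Second-best wins under received-power feedback for every light-tailed fading law, but it can lose under one-bit feedback. Thompson sampling and third-best scanning need at least a constant fraction more slots. The results extend to lists of beams.

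**Index Terms:** Beam-alignment, multi-armed bandits, second-order asymptotics, random walks.

## I. Introduction

Every slot spent on beam-alignment is lost to data communication, so the rule that selects the next beam matters. Hussain and Michelusi [1] summarize the feedback by a log-posterior *preference* for each beam pair, and scan the pair ranked second. They show that this choice maximizes an upper and a lower bound on the Q-function. With 32 beams, they report gains in alignment probability of up to 7% over first-best and 10% over Thompson sampling. This raises a question: how many slots does second-best save, and which property of the feedback is responsible?

The closest results for a fixed deadline concern models in which the saving is zero. Castañón [2] proved that scanning either of the two most likely locations is optimal when the two observation densities are mirror images. Doerks, Ekström and Tolonen-Weckström [3] recently proved that both rules are optimal for Brownian observations. Received-power feedback lacks this symmetry. For search without false alarms, the idea of leaving one location unsearched, in order to guess it at the end, appears in Kadane [4].

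More is known when the duration is random. For fixed $n$ and vanishing error probability, the asymptotically optimal rule of Cohen and Zhao [5] scans the best cell if $D_1\ge D_0/(n-1)$, and the second-best otherwise. First-best is exactly optimal for Gaussian scanning from a uniform prior [6], and for search among infinitely many independent populations [7], [8]. *These results do not quantify the difference between the two rules under a deadline with asymmetric feedback.*

In this paper, we determine the optimal overhead up to $o(\ln n)$ slots, and the overheads of first-best and second-best up to $O(1)$ slots. The logarithmic term favors second-best exactly when $D_1>D_0$. In that case the rule of [5] would select first-best.

The linear term is the familiar trade-off of one-sided sequential tests (cf. [9]); our contribution is the logarithmic term and its converse. We use a Lagrangian relaxation in the spirit of Whittle [10]. An additive potential over arms also appears in [8]. We evaluate the slack in the relaxation with classical tools for reflected random walks [11]–[13].

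Sec. II describes the model, and Sec. III contains the main results. Sec. IV evaluates them at the parameters of [1], and Sec. V concludes.

## II. System Model

A base station (BS) and a user share a set $\mathcal I$ of $n$ beam pairs, called beams below. The aligned beam $X$ is uniform on $\mathcal I$ and is fixed during the frame.

**Beam-Alignment:** In slot $k\in\{0,\dots,L-1\}$, the BS scans a beam $A_k$, chosen from the past feedback by a possibly randomized policy $\mu$. Given $X$, $A_k$ and the past, the feedback $Y_k$ has density $f_1$ if $A_k=X$, and density $f_0$ otherwise. With $J\triangleq\ln(f_1/f_0)$, the preferences are
$$m_0[x]=0,\qquad m_{k+1}[x]=m_k[x]+J(Y_k)\,\delta[A_k,x],$$
where $\delta$ is the Kronecker delta. The posterior probability of $x$ is proportional to $e^{m_k[x]}$.

The *$j$th-best policy* $\mu_j$ scans the beam with the $j$th largest preference, breaking ties by index. Thompson sampling draws $A_k$ from the posterior.

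**Feedback Model:** We write $\mathbb P_i$ and $\mathbb E_i$ for i.i.d. sampling from $f_i$. We assume that $f_0$ and $f_1$ are distinct and mutually absolutely continuous, and that
$$\psi(s)\triangleq\ln\mathbb E_0e^{sJ}<\infty\quad\text{on an open interval containing }[0,1].\tag{1}$$
Thus $D_0=-\mathbb E_0J$ and $D_1=\mathbb E_1J$ are positive and finite. The Rayleigh model of [1] has $f_0(y)=e^{-y}$ and $f_1(y)=\nu e^{-\nu y}$, with $0<\nu<1$.

**Data communication:** After $L$ slots, the BS retains the $r$ beams of largest preference, which is the Bayes-optimal list. The setting of [1] is $r=1$; larger $r$ allows backup beams. The alignment probability $P_n^\mu(L)$ is the probability that $X$ is retained.

## III. Problem Formulation and Solution

For a target $p\in(0,1)$, the overhead of a policy and the optimal overhead are
$$L_n^\mu(p)\triangleq\min\{L:P_n^\mu(L)\ge p\},\qquad L_n^*(p)\triangleq\min_\mu L_n^\mu(p).$$
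We let $n\to\infty$ with $f_0,f_1,p,r,j$ fixed. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on these parameters and may change between lines.

### A. The Linear Term

Let $S_i$ be the random walk with $S_0=0$ and steps $J$. Define
$$\tau_y\triangleq\min\{i\ge0:S_i<-y\},\quad T(y)\triangleq\mathbb E_0\tau_y,\quad \pi(y)\triangleq\mathbb P_1(\tau_y=\infty),\quad \lambda\triangleq\frac{\pi(0)}{T(0)}.$$
Both $T$ and $\pi$ vanish for $y<0$. Besides Wald's identity, we use three standard facts.

- **(F1)** The martingale maximal inequality gives $\mathbb P_0(\sup_iS_i>y)\le e^{-y}$ and $\mathbb P_1(\inf_iS_i<-y)\le e^{-y}$.
- **(F2)** For a walk with positive mean and finite variance, the mean overshoot over a level $y\ge0$ is bounded uniformly in $y$ [11].
- **(F3)** If $\tau_+=\min\{i\ge1:S_i\ge0\}$, then $\mathbb P_0(\tau_+=\infty)=1/T(0)$ and $\mathbb E_1\tau_+=1/\pi(0)$ [12, Ch. XII].

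Let $U$ be the renewal measure of the depths of the strict descending ladder points under $\mathbb P_0$, including the unit atom at zero. Wald's identity gives $T(y)=T(0)U([0,y])$. Under $\mathbb P_1$, the renewal measure is $e^{-y}U(dy)$, and each ladder point is the last with probability $\pi(0)$. Hence
$$d\pi(y)=\lambda e^{-y}\,dT(y).\tag{2}$$

For $\beta>0$, set
$$b(\beta)\triangleq\inf\{y:T(y)\ge\beta\},\qquad F(\beta)\triangleq\lambda\int_0^\beta e^{-b(t)}\,dt.$$
By (2), $F$ is an increasing Lipschitz bijection from $(0,\infty)$ onto $(0,1)$. From now on,
$$\beta\triangleq F^{-1}(p),\qquad b\triangleq b(\beta)\ge0.$$

We call $p$ *regular* if there are $c,a_0>0$ such that
$$T(b-a)\le\beta-ca,\qquad T(b+a)\ge\beta+ca,\qquad 0<a\le a_0.\tag{3}$$
Condition (3) holds whenever the monotone function $b(\cdot)$ has a finite derivative at $\beta$. Therefore almost every $p$ is regular.

### B. Value Function

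Let $\mathbb Q$, with expectation $\mathbb E$, be the law obtained by running the policy with all feedback drawn from $f_0$. Put $z_k[x]\triangleq b+m_k[x]$, which we call the *value* of beam $x$. Let $Z_k^1\ge\dots\ge Z_k^n$ be the ordered values.

Given $X=x$, the history has density $e^{m_k[x]}$ with respect to $\mathbb Q$. It follows that
$$ne^bP_n^\mu(L)=\mathbb EW_L,\qquad W_k\triangleq\sum_{i\le r}e^{Z_k^i}.\tag{4}$$
Each $e^{z_k[x]}$ is a martingale. Thus $W_k$ is a submartingale, and $P_n^\mu(L)$ is nondecreasing in $L$. For every bounded stopping time $\sigma$, Markov's inequality also gives
$$\mathbb Q(Z_\sigma^1>y)\le ne^{b-y},\qquad \mathbb E(Z_\sigma^1)^+\le\ln n+b+1.\tag{5}$$

Define
$$v(z)\triangleq e^z\pi(z)-\lambda T(z),\qquad u(z)\triangleq e^z-v(z),\qquad \eta(z)\triangleq\lambda+v(z)-\mathbb E_0v(z+J).$$
The following lemma expresses the performance of every policy through these functions.

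**Lemma 1.** *Uniformly in $z\in\mathbb R$,*
$$0\le v(z)\le e^zz^+,\qquad u(z)=\frac{\lambda z^+}{D_0}+O(1),\qquad \lambda(1-e^z)^+\le\eta(z)\le(1-e^z)^+.\tag{6}$$
*For every policy and every bounded stopping time $\sigma$,*
$$\mathbb EW_\sigma-ne^bp=\lambda(\mathbb E\sigma-\beta n)+\mathbb E\Big[\sum_{i\le r}u(Z_\sigma^i)-\sum_{i>r}v(Z_\sigma^i)-\sum_{k<\sigma}\eta(z_k[A_k])\Big].\tag{7}$$

*Proof.* By (2),
$$v(z)=\lambda\int(e^{z-y}-1)^+\,dT(y).$$
Hence $v$ vanishes on $(-\infty,0]$ and is locally absolutely continuous, with $v'(z)=e^z\pi(z)\in[0,e^z]$ almost everywhere. This gives the bounds on $v$.

Next, $u(z)=e^z(1-\pi(z))+\lambda T(z)$. The first term lies in $[0,1]$ by (F1). Wald's identity and (F2) give $T(z)=z^+/D_0+O(1)$.

For $z\ge0$, conditioning on the first step gives $\pi(z)=\mathbb E_0[e^J\pi(z+J)]$ and $T(z)=1+\mathbb E_0T(z+J)$. Thus $\eta(z)=0$, and in particular $\mathbb E_0v(J)=\lambda$. For $z<0$, it follows that
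$$\eta(z)=\mathbb E_0[v(J)-v(z+J)].$$
The upper bound on $\eta$ follows from $v'(w)\le e^w$. The lower bound follows from $v(z+w)\le e^zv(w)$, which is immediate from the integral formula for $v$.

A scan at value $z$ increases $\sum_xv(z_k[x])$ by $\lambda-\eta(z)$ in conditional mean. Therefore
$$\mathbb E\sum_xv(z_\sigma[x])=nv(b)+\lambda\mathbb E\sigma-\mathbb E\sum_{k<\sigma}\eta(z_k[A_k]).$$
Since $b(t)=b$ for $\beta\le t\le T(b)$, (2) gives $p=\pi(b)-\lambda e^{-b}(T(b)-\beta)$. Equivalently, $v(b)=e^bp-\lambda\beta$. Substituting this and $e^z=u(z)+v(z)$ yields (7). ∎

We can now state the main result.

**Theorem 1.** *Assume (1), and let $p$ be regular.*

*(i) For $1\le j\le r+1$,*
$$L_n^{\mu_j}(p)=\beta n-\kappa_j\ln n+O(1),\qquad
\kappa_j\triangleq\begin{cases}(j-1)/D_0,&j\le r,\\[2pt] r/D_0-1/D_1,&j=r+1.\end{cases}$$

*(ii) The optimal overhead over all policies is*
$$L_n^*(p)=\beta n-\Big(\frac r{D_0}-\frac1{\max\{D_0,D_1\}}\Big)\ln n+O\big(\sqrt{\ln n\,\ln\ln n}\big).$$
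*This expansion is attained by $\mu_{r+1}$ if $D_1\ge D_0$, and by $\mu_r$ if $D_1\le D_0$.*

*(iii) If $\mu$ is Thompson sampling, or $\mu=\mu_j$ with $j\ge r+2$, then $\liminf_{n}L_n^\mu(p)/n>\beta$.*

*Proof.* See the Appendix. ∎

For $r=1$, the saving of second-best over first-best is thus
$$\boxed{\,L_n^{\mu_1}(p)-L_n^{\mu_2}(p)=\Big(\frac1{D_0}-\frac1{D_1}\Big)\ln n+O(1).\,}\tag{8}$$
The coefficient does not depend on $p$. It vanishes for mirror-image densities, in agreement with [2].

Equation (8) has a simple interpretation. Among order $n$ misaligned beams, one reaches a preference near $\ln n$ by chance. First-best spends about $(\ln n)/D_0$ slots refuting it. Second-best leaves it in place, but the true beam must then overtake it, which takes about $(\ln n)/D_1$ slots. Part (ii) says that no policy avoids the smaller of these two costs. It also shows that each backup beam saves a further $(\ln n)/D_0$ slots, to leading order.

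### C. Which Policy Wins

We now determine the sign in (8) for two kinds of feedback. First consider received power,
$$Y_k=\big|\alpha_k\,\delta[A_k,X]+w_k\big|^2,\qquad w_k\sim\mathcal{CN}(0,1),\tag{9}$$
where the gains $\alpha_k$ and the noise $w_k$ are independent i.i.d. sequences. The model of [1], including its side lobes, is the case $\alpha_k\sim\mathcal{CN}(0,1/\nu-1)$.

**Corollary 1.** *In (9), suppose that $\alpha$ is not almost surely zero and that $|\alpha|^2$ has a finite exponential moment. Then (1) holds, every $p$ is regular, and $D_1>D_0$. Hence, for $r=1$, second-best attains the optimal logarithmic term and first-best does not.*

*Proof.* With $I_0$ the modified Bessel function,
$$e^{J(y)}=\mathbb E_\alpha\big[e^{-|\alpha|^2}I_0(2|\alpha|\sqrt y)\big].$$
This is an entire power series in $y$ with positive coefficients, and $J(0)<0$. In particular, $J$ is bounded below. For $s>1$, Jensen's inequality applied to the Gaussian likelihood ratio gives $\mathbb E_0e^{sJ}\le\mathbb E_\alpha e^{s(s-1)|\alpha|^2}$. This proves (1).

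Under $\mathbb P_0$, the variable $-J$ has a density bounded below on $(0,-J(0))$. A negative first step is a ladder step. Taking convolution powers shows that $U$ dominates a positive multiple of Lebesgue measure on each bounded interval of $(0,\infty)$. Together with $T(b-)\le\beta\le T(b)$, this gives (3). When $b=0$, the first inequality of (3) follows instead from $T(-a)=0$.

To compare the divergences, give $\alpha$ an independent uniform phase, which does not change the law of $Y$. View $\xi=\sqrt2\alpha$ as a vector in $\mathbb R^2$. Let $R_t$ be a planar Brownian motion, with drift $\xi$ under hypothesis 1 and no drift under hypothesis 0. The likelihood ratio at time $t$ is $\rho_t(|R_t|)$, where
$$\rho_t(x)=\mathbb E_\xi\, e^{\xi_1x-t|\xi|^2/2}.$$
We may take $Y=|R_1|^2/2$, so that $J(Y)=\ln\rho_1(|R_1|)$.

The function $\rho_t$ is even and strictly log-convex. Hence both $\rho_t$ and $\gamma_t\triangleq(\rho_t'/\rho_t)^2$ are strictly increasing on $[0,\infty)$. Chebyshev's association inequality gives, for $t>0$,
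$$\mathbb E_1\gamma_t(|R_t|)=\mathbb E_0[\rho_t(|R_t|)\gamma_t(|R_t|)]>\mathbb E_0\gamma_t(|R_t|).$$
Let $\hat\xi_t=\mathbb E_1[\xi\mid R_t]$. Then $|\hat\xi_t|^2=\gamma_t(|R_t|)$, so both sides are at most $\mathbb E_\xi|\xi|^2$. The estimator–correlator formula [14] states that
$$\ln\rho_1(|R_1|)=\int_0^1\hat\xi_t\cdot dR_t-\frac12\int_0^1|\hat\xi_t|^2dt.$$
Taking expectations gives $D_i=\frac12\int_0^1\mathbb E_i\gamma_t(|R_t|)\,dt$ for $i=0,1$. Thus $D_1>D_0$. ∎

Corollary 1 covers constant, Rayleigh, Rician and Nakagami amplitudes. Quantizing the feedback can reverse its conclusion.

**Corollary 2.** *Let $f_i$ be Bernoulli$(q_i)$, with $0<q_0<q_1<1$. The coefficient in (8) has the sign of $1-q_1-q_0$. It favors second-best when the miss probability exceeds the false-alarm probability, and first-best when it is smaller.*

*Proof.* Put $q=(q_0+q_1)/2$ and $w(x)=1/(x(1-x))$. Taylor's formula gives
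$$D_1-D_0=\int_{q_0}^{q_1}2(q-x)w(x)\,dx=\int_0^{q_1-q}2s\,[w(q-s)-w(q+s)]\,ds.$$
The bracket has the sign of $1-2q$. ∎

## IV. Numerical Results

In the Rayleigh model,
$$D_0=\nu-1-\ln\nu,\qquad D_1=1/\nu-1+\ln\nu.$$
Following [1], let $\nu=(1+g\Lambda)/(1+G\Lambda)$, with main-lobe gain $G=14$ dB, side-lobe gain $g=-11$ dB and pre-beamforming SNR $\Lambda$. The coefficient in (8) takes the following values.

| $\Lambda$ (dB) | $\nu$ | $D_0$ | $D_1$ | $1/D_0-1/D_1$ |
|---|---|---|---|---|
| −15 | 0.559 | 0.141 | 0.208 | 2.29 |
| −10 | 0.287 | 0.535 | 1.236 | 1.06 |
| −5 | 0.115 | 1.281 | 5.558 | 0.60 |
| 0 | 0.041 | 2.228 | 20.01 | 0.40 |

These are evaluations of the formula, not simulations. At $n=32$, the bounded remainder in (8) need not be negligible.

If the user reports only whether $Y_k$ exceeds a threshold $\zeta$, then $q_0=e^{-\zeta}$ and $q_1=e^{-\nu\zeta}$. At $\Lambda=-5$ dB, the coefficient changes sign at $\zeta\approx1.72$. Higher thresholds favor second-best, and lower ones favor first-best.

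## V. Conclusions

First-best and second-best share the optimal linear term in the alignment overhead. They differ by $(1/D_0-1/D_1)\ln n+O(1)$ slots, and the better of the two has the optimal logarithmic term among all policies. The analysis assumes a uniform prior and a fixed regular target probability. We have not determined whether the remainder in Theorem 1(ii) can be reduced to $O(1)$ when $D_0\ne D_1$.

## Appendix: Proof of Theorem 1

Under $\mathbb Q$, the increments $J_k\triangleq J(Y_k)$ are i.i.d., whatever the policy. The proof uses Lemmas 2–4, which are stated and proved afterwards. Throughout, $n$ is sufficiently large.

*Proof of (i).* Let $|L-\beta n|\le\sqrt n$, and apply (7) to $\mu_j$ with $\sigma=L$. Its terms are as follows.

- For $i<j$, Lemma 2, (5) and (6) give $\mathbb Eu(Z_L^i)=(\lambda/D_0)\ln n+O(1)$.
- For $j\le i\le r$, Lemma 4 and (6) give $\mathbb Eu(Z_L^i)=O(1)$.
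- The terms $v(Z_L^i)$ with $i>j$, and all the $\eta$ terms, have total mean $O(1)$ by Lemma 3.
- If $j=r+1$, the remaining term is $\mathbb Ev(Z_L^j)=(\lambda/D_1)\ln n+O(1)$, by Lemma 4.

Using (4), we obtain
$$ne^b\big(P_n^{\mu_j}(L)-p\big)=\lambda(L-\beta n+\kappa_j\ln n)+O(1).$$
Monotonicity in $L$ proves (i).

*Proof of (ii).* Achievability follows from (i). For the converse, fix any policy and any $L\ge1$. Put $\bar D=\max\{D_0,D_1\}$ and $\omega_n=\sqrt{\ln n\ln\ln n}$. For a constant $B$ chosen below, define
$$\Delta_k=Z_k^r-Z_k^{r+1},\qquad \phi(t)=\bar Dt+B\sqrt{t\ln(t+1)},\qquad \sigma=\min\{k:\Delta_k\ge\phi(L-k)\}.$$
Since $\Delta_0=0$ and $\phi(0)=0$, we have $1\le\sigma\le L$. Write $t=L-\sigma$.

We first show that the last $t$ slots add little. With $\mathcal H_\sigma$ the history at time $\sigma$, we claim that
$$\mathbb E[W_L\mid\mathcal H_\sigma]\le W_\sigma+\tfrac12e^{Z_\sigma^{r+1}}.\tag{10}$$
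This is clear if $t=0$. Otherwise, let $\mathcal R$ be the set of the $r$ best beams at time $\sigma$. Raise all other values at that time to $Z_\sigma^{r+1}$, keeping the subsequent actions and increments unchanged. This can only increase $W_L$.

Number the beams outside $\mathcal R$ in the order of their first scan after $\sigma$, with unscanned beams last. Let $\hat z_k^{(i)}$ be the modified value of the $i$th one. This process is adapted, since it equals $Z_\sigma^{r+1}$ until that first scan. At most $t$ of these beams are scanned and the others are tied, so only the first $t+r$ matter. Pairing beams that enter the list with beams that leave it gives
$$W_L\le\sum_{x\in\mathcal R}e^{z_L[x]}+\sum_{x\in\mathcal R}\sum_{i\le t+r}\big(e^{\hat z_L^{(i)}}-e^{z_L[x]}\big)^+.$$
The first sum has conditional mean $W_\sigma$.

By (1), there are $\theta_0,C_0>0$ such that
$$\max\{\psi(1+\theta),\psi(-\theta)\}\le\bar D\theta+C_0\theta^2,\qquad 0\le\theta\le\theta_0.$$
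Each positive part above is at most $\exp\{(1+\theta)\hat z_L^{(i)}-\theta z_L[x]\}$. A slot changes at most one of these two values. The conditional mean of this exponential is therefore at most
$$\exp\{Z_\sigma^{r+1}-\theta\Delta_\sigma+t(\bar D\theta+C_0\theta^2)\}.$$
For $\theta=\theta_0\sqrt{\ln(t+1)/t}\le\theta_0$, this is at most $e^{Z_\sigma^{r+1}}(t+1)^{C_0\theta_0^2-B\theta_0}$. Choose $B$ so that $r(t+r)(t+1)^{C_0\theta_0^2-B\theta_0}\le\frac12$ for all $t\ge1$. This proves (10).

Let $\bar t=\mathbb Et$. Combine (4), (7) and (10), and discard the nonpositive terms other than $-v(Z_\sigma^{r+1})$. This yields
$$ne^b\big(P_n^\mu(L)-p\big)\le\lambda(L-\beta n-\bar t)+\mathbb E\Big[\sum_{i\le r+1}u(Z_\sigma^i)-\tfrac12e^{Z_\sigma^{r+1}}\Big].\tag{11}$$

We next show that
$$\bar D\,\bar t\ge\mathbb E\big[(Z_\sigma^r)^+-(Z_\sigma^{r+1})^+\big]-O(\omega_n).\tag{12}$$
If $\bar D\bar t\ge\ln n$, this follows from (5). Suppose instead that $\bar D\bar t<\ln n$. In slot $k$, all order statistics move in the same direction, each by at most $|J_k|$. By the minimality of $\sigma$,
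$$\Delta_\sigma\le\phi(t+1)+|J_{L-t-1}|\le\phi(t+1)+\sqrt{t+1}+\sum_{l=1}^L\big(|J_{L-l}|-\sqrt l\big)^+.$$
The last sum has mean $O(1)$ by (1). Since $\phi$ is concave, Jensen's inequality gives $\mathbb E\Delta_\sigma\le\bar D\bar t+O(\omega_n)$. As $\Delta_\sigma\ge(Z_\sigma^r)^+-(Z_\sigma^{r+1})^+$, this proves (12).

Insert (12) and (6) into (11). The terms containing $Z_\sigma^{r+1}$ are bounded above, because $\sup_z(Cz^+-e^z/2)<\infty$. The coefficient of $\mathbb E(Z_\sigma^i)^+$ is $\lambda/D_0$ for $i<r$, and $\lambda(1/D_0-1/\bar D)\ge0$ for $i=r$. Hence (5) gives
$$ne^b\big(P_n^\mu(L)-p\big)\le\lambda\Big[L-\beta n+\Big(\frac r{D_0}-\frac1{\bar D}\Big)\ln n\Big]+O(\omega_n),$$
uniformly in $\mu$ and $L$. This proves (ii).

*Proof of (iii).* By (4)–(7) and monotonicity in $L$, it suffices to show that the subtracted terms in (7) have mean at least $cn$ whenever $\sigma=L\ge\beta n$.

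For $\mu_j$ with $j\ge r+2$, Lemma 2 gives $Z_L^{r+1}\ge\ln n-C$ with probability at least $1/2$. By (6), $\mathbb Ev(Z_L^{r+1})\ge cn$.

Under $\mathbb Q$, Thompson sampling is the jump chain of $n$ independent continuous-time processes. Each jumps from preference $m$ to $m+J$ at rate $e^m$. They do not explode, since $S_i\to-\infty$. The rate is a nonnegative local martingale starting at one, so each process makes at most $\beta/2$ jumps in mean by time $\beta/2$. Each also has a fixed probability $q>0$ of jumping, by that time, from a state with $b+m\le-1$.

By the law of large numbers, with probability tending to one, the first $\lfloor\beta n\rfloor$ scans include at least $qn/2$ such jumps. Each contributes $\eta\ge\lambda(1-e^{-1})$, by (6). This proves (iii). ∎

The remaining lemmas concern $\mu_j$ under $\mathbb Q$. With $\ell_k\triangleq Z_k^{j+1}$ and $Z_k^0\triangleq\infty$,
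$$Z_{k+1}^j=\max\big\{\ell_k,\ \min\{Z_k^j+J_k,\ Z_k^{j-1}\}\big\}.\tag{13}$$
The process $Z_k^i$ is nondecreasing in $k$ for $i<j$, and nonincreasing for $i>j$. In particular, $\ell_k\le b$, and every scan before slot $t$ is made at a value in $[\ell_t,Z_t^{j-1}]$.

We may generate the values from $n$ independent $\mathbb P_0$-walks $S^1,\dots,S^n$, attached to the beams in the order of their first scans. Unused walks are attached to unscanned beams. Labeling the beams accordingly,
$$z_t[x]=b+S^x_{N_t[x]},\qquad\sum_xN_t[x]=t,$$
where $N_t[x]$ counts the scans of $x$ before slot $t$. Let $\tau_y^x$ denote $\tau_y$ for the walk $S^x$.

**Lemma 2.** *For $j\ge2$, $t\ge\beta n/2$ and $h\ge0$,*
$$\mathbb Q(Z_t^{j-1}\le h)\le Ce^h/n.$$
*Consequently, $\mathbb E\min\{Z_t^{j-1},\ln n\}\ge\ln n-C$.*

*Proof.* Since $Z_t^{j-1}\ge b$, assume $h\ge b$. Put $n'=\lfloor n\min\{1/2,\beta/(4T(0))\}\rfloor$.

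Suppose that fewer than $n'$ beams are scanned before slot $t$. Then at least $j$ beams keep the value $b$, so all scans are made at values at least $b$. Hence $t\le\sum_{x\le n'}\tau_0^x$. This sum has mean at most $\beta n/4$, so the event has probability $O(1/n)$ by Chebyshev's inequality.

Call a walk *high* if it exceeds $h-b$ before returning to $(-\infty,0]$. Let $\chi$ be its first passage time above $h-b$. A change of measure gives the classical estimate (cf. [13])
$$\mathbb P_0(\text{high})=\mathbb E_1\big[e^{-S_\chi};\,S_1,\dots,S_\chi>0\big]\ge ce^{-h}.$$
Indeed, the $\mathbb P_1$-walk stays positive forever with positive probability. By (F2), the chance that its overshoot exceeds a large constant is at most half of that probability.

If $Z_t^{j-1}\le h$, no beam has been scanned at a value above $h$. Every scanned beam with a high walk then still has a value above $b$. There are at most $j$ such beams, because $\ell_t\le b$. Therefore
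$$\mathbb Q(Z_t^{j-1}\le h)\le O(1/n)+\Pr\{\mathrm{Bin}(n',ce^{-h})\le j\}\le Ce^h/n.$$
The last step uses Chebyshev's inequality if the binomial mean exceeds $2j$, and is trivial otherwise. Integrating over $0\le h\le\ln n$ gives the second claim. ∎

**Lemma 3.** *If $p$ is regular and $|t-\beta n|\le3\sqrt n$, then*
$$\mathbb E\Big[\sum_{i>j}v(Z_t^i)+\sum_{k<t}\eta(Z_k^j)\Big]=O(1),\qquad \mathbb Q\big(|\ell_t|>1/\ln n\big)=o(1/n).$$

*Proof.* For $a>0$, define
$$Q_a=\#\{i>j:Z_t^i>a\}+\#\{k\le t:\ell_k<-a\},$$
$$\Gamma_a^+=\sum_x\tau_{b-a}^x,\qquad\Gamma_a^-=\sum_x\tau_{b+a}^x-j\max_x\tau_{b+a}^x.$$
If $\ell_t>a$, all earlier scans were made above $a$. Then $N_t[x]\le\tau_{b-a}^x$ for every $x$, with strict inequality whenever $z_t[x]>a$. If $\ell_k<-a$, at least $n-j$ beams satisfy $N_k[x]\ge\tau_{b+a}^x$, so $k\ge\Gamma_a^-$. Thus
$$Q_a\le(\Gamma_a^+-t)^++(t+1-\Gamma_a^-)^+.$$

For $a\le a_0$, the passage times are bounded by $\tau_{b+a_0}^x$, which has an exponential tail. Independence gives $\|\Gamma_a^\pm-nT(b\mp a)\|_4=O(\sqrt n)$, uniformly in $a$. By (3), $Q_a\le2(\Xi_a-can)^+$ for some $\Xi_a\ge0$ with $\mathbb E\,\Xi_a^4\le Cn^2$. Hence
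$$\mathbb Q(Q_a>0)\le\frac C{a^4n^2},\qquad\mathbb EQ_a\le C\min\Big\{\sqrt n,\frac1{a^3n}\Big\}.$$
Taking $a=1/\ln n$ in the first bound proves the second claim.

The second bound gives $\int_0^{a_0}\mathbb EQ_a\,da=O(1)$. Since $Q_a$ is nonincreasing in $a$, the same holds with upper limit $b+1$. Finally, (6) bounds the sum in the first claim by $e^b\int_0^{b+1}Q_a\,da$. ∎

**Lemma 4.** *For every $L$, $\mathbb E(Z_L^j)^+=O(1)$. If $j\ge2$, $p$ is regular and $|L-\beta n|\le\sqrt n$, then*
$$\mathbb Ev(Z_L^j)=\frac\lambda{D_1}\ln n+O(1).$$

*Proof.* Let $\tilde S_i=J_{L-1}+\dots+J_{L-i}$, which is a $\mathbb P_0$-walk, and set $\ell_{-1}=b$. Iterating (13) gives
$$Z_L^j\le\max_{0\le i\le L}\big(\ell_{L-i-1}+\tilde S_i\big).\tag{14}$$
By (F1), $\mathbb Q(Z_L^j>y)\le e^{b-y}$, which proves the first claim. In view of (6), it remains to show that
$$\int_0^\infty e^y\,\mathbb Q(Z_L^j>y)\,dy=\frac\lambda{D_1}\ln n+O(1).\tag{15}$$

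We begin with an averaged Cramér–Lundberg estimate for $M=\sup_iS_i$. Let $U_+$ be the renewal measure of the weak ascending ladder heights under $\mathbb P_1$. Decomposing at the last ladder point and using (F3) gives
$$e^y\,\mathbb P_0(M\in dy)=U_+(dy)/T(0).$$
The mean ladder height under $\mathbb P_1$ is $D_1/\pi(0)$. Wald's identity and (F2) thus give $U_+([0,h])=\pi(0)h/D_1+O(1)$. Integrating by parts and using (F1),
$$\int_0^he^y\,\mathbb P_0(M>y)\,dy=\frac{\lambda h}{D_1}+O(1),\qquad h\ge0.$$
Put $\epsilon=1/\ln n$. Shifting the argument of the probability by $\pm\epsilon$ multiplies this integral by $e^{\mp\epsilon}$, up to bounded end terms. Hence
$$\int_0^he^y\,\mathbb P_0(M>y\pm\epsilon)\,dy=\frac{\lambda h}{D_1}+O(1),\qquad0\le h\le\ln n.\tag{16}$$
Let $K=\lceil\sqrt n\rceil$. Lemma 3 and a Chernoff bound give
$$\mathbb Q(\ell_{L-K}>\epsilon)+\mathbb Q(\ell_L<-\epsilon)+\mathbb P_0\Big(\sup_{i\ge K}S_i>-b\Big)=o(1/n).\tag{17}$$

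*Upper bound for $y\le\ln n$.* By (14) and (17), uniformly in $y\ge0$,
$$\mathbb Q(Z_L^j>y)\le\mathbb P_0(M>y-\epsilon)+o(1/n).$$
By (16), this range contributes at most $(\lambda/D_1)\ln n+O(1)$ to (15).

*Upper bound for $y>\ln n$.* Suppose that $Z_L^j>y$, and let $s<L$ be the last time at which $Z_s^j\le b$. From slot $s$ on, the scanned beam stays among the best $j$, so the sum of the best $j$ values changes by exactly $\tilde S_{L-s}$. The best $j-1$ order statistics are nondecreasing, $j\ge2$, and $Z_L^1>y$. Therefore
$$\tilde S_{L-s}>y-b+(y-Z_s^1)^+.$$

For each fixed $s$, the variable $Z_s^1$ is independent of $\tilde S_{L-s}$. By (5), it is stochastically smaller than $H=b+\ln n+E$, where $E$ is a unit exponential. Moreover,
$$\sum_i\mathbb P_0(S_i>w)=\sum_i\mathbb E_1[e^{-S_i};S_i>w]\le Ce^{-w},$$
because a transient walk spends a uniformly bounded mean time in unit intervals. A union bound over $s$ now gives
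$$\mathbb Q(Z_L^j>y)\le Ce^{-y}\,\mathbb Ee^{-(y-H)^+}\le Ce^{-y}\,\mathbb Ee^{-(y-H)/2}\le Ce^{-y}\sqrt{ne^{-y}}.$$
This range contributes $O(1)$ to (15).

*Lower bound.* Let $h=\min\{Z_{L-K}^{j-1},\ln n\}$, which is independent of $\tilde S_1,\dots,\tilde S_K$. Iterating (13) gives, for $1\le i\le K$,
$$Z_L^j\ge\min\Big\{\ell_L+\tilde S_i,\ h+\min_{0\le l<i}\tilde S_l\Big\}.$$
Let $0\le y<h$. If $\ell_L\ge-\epsilon$, then $Z_L^j>y$ whenever $\tilde S$ exceeds $y+\epsilon$ within $K$ steps, before visiting $(-\infty,y-h]$.

After a visit to that half-line, exceeding $y+\epsilon$ has probability at most $e^{-h}$, by (F1). Using (17), the event for $\tilde S$ thus has conditional probability, given $h$, at least
$$\mathbb P_0(M>y+\epsilon)-e^{-h}-o(1/n).$$
Multiply by $e^y$, integrate over $[0,h]$, and take expectations. The event $\ell_L<-\epsilon$ costs $o(1)$ by (17), since $e^h\le n$. By (16), the integral in (15) is at least $(\lambda/D_1)\mathbb Eh-O(1)$. Lemma 2 gives $\mathbb Eh\ge\ln n-O(1)$, which completes the proof of (15). ∎
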